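# Uniqueness of the Optimal Reproduction Process and Consistency of Lossy Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the lossy likelihood $Q(B(X_1^n,D))$ is meant to recover from data the reproduction process that attains the rate-distortion function of the source. We show that this process is unique whenever the source has finite information between past and future, its single-site conditional distributions are nonsingular, and the distortion measure is identifiable. This covers all positive Markov and hidden Markov sources under Hamming distortion, and non-Gaussian autoregressions under squared error, at every nontrivial distortion level. For finite alphabets we deduce that lossy maximum likelihood over Markov chains of growing order is strongly consistent. We also show that uniqueness can fail for positive Markov random fields in three or more dimensions.

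## 1 Introduction

Suppose that a stationary source $(X_n)$ is to be reproduced within average distortion $D$, and let

$$B(x_1^n,D):=\Big\{y_1^n:\ \frac1n\sum_{i=1}^n\rho(x_i,y_i)\le D\Big\}.$$

A random codebook with distribution $Q$ describes $X_1^n$ in about

$$-\frac1n\log Q(B(X_1^n,D)) \tag{1.1}$$

nats per symbol [14]. It is therefore natural to fit $Q$ by maximizing the *lossy likelihood* $Q(B(X_1^n,D))$. Harrison [11] gave conditions under which (1.1) epi-converges over a family of mixing distributions. When the family is compact, the maximizers then approach the set of its best members. See [12, 15] for further developments, and [6] for adaptive Markov codebooks.

The goal of such a procedure is the reproduction process that attains the rate-distortion function $R(D)$. For a source with memory this raises a more basic question: is there only one such process?

For a block of fixed length the answer is classical [3, 4]. At slope $-\beta$, an optimal reproduction distribution minimizes

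$$-E\log\int e^{-\beta\sum_{i=1}^n\rho(X_i,y_i)}\,Q(dy_1^n),$$

and strict concavity of the logarithm gives uniqueness as soon as the integral determines $Q$. This argument is lost in the limit, because the information rate is affine on stationary processes. The problem resembles that of uniqueness for an equilibrium state, but here the potential is not given. It is the Lagrange multiplier that enforces the law of the source, and it has no evident locality even for a two-state Markov chain.

To our knowledge, uniqueness has been available only where the problem reduces to a single letter or has an explicit solution. These are the memoryless sources, the Gaussian sources, and the sources for which the Shannon lower bound is tight, such as Markov chains below Gray's critical distortion [9]. The theorems of Weissman and Ordentlich [17] on the empirical distribution of good codes identify the limit in the first and third of these cases.

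We prove uniqueness without solving the problem and without any regularity of the multiplier. On every interval, an optimal process comes within a constant of the optimal cost. Hence the tilted information densities of two optimal processes differ by a tight random variable. A resampling argument shows that such a difference cannot respond to a local change in the source. The two backward channels then have the same Gibbs form, and this form can be inverted.

The idea of playing bulk fluctuations against a bounded boundary cost is due to Imry and Ma [13] and Aizenman and Wehr [1], for spin systems with a given random Hamiltonian. It suggests that uniqueness may fail in three dimensions. We show that it does, by adapting the Peierls argument of Ding and Zhuang [5].

The next section contains the results, followed by examples and applications. Sections 3–5 contain the proofs.

## 2 Main Results

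The alphabets $(S,\mathcal S)$ and $(T,\mathcal T)$ are standard measurable spaces, and $\rho:S\times T\to[0,\infty)$ is measurable. The source $X=(X_i)_{i\in\mathbb Z}$ is stationary, with law $P$ and one-dimensional marginal $m$. We assume that $r_0:=E\rho(X_0,y^\circ)<\infty$ for some $y^\circ\in T$. Logarithms are natural, $\tau$ is the shift, and a subscript $J\subset\mathbb Z$ on a sequence or a law denotes restriction to $J$.

A *joining* is a stationary law $\mu$ for $(X,Y)$ on $(S\times T)^{\mathbb Z}$ under which $X$ has law $P$. Define

$$\rho(\mu):=E_\mu\rho(X_0,Y_0),\qquad I(\mu):=\lim_{n\to\infty}\frac1nI_\mu(X_1^n;Y_1^n),$$

$$R(D):=\inf\{I(\mu):\rho(\mu)\le D\},\qquad D_{\min}:=\inf\{D:R(D)<\infty\}.$$

Under (2.1) below, the limit exists and $R$ is the usual rate-distortion function (see Section 3.1 and [10]). A joining *attains* $R(D)$ if $\rho(\mu)\le D$ and $I(\mu)=R(D)$. For $\beta>0$, it is *$\beta$-optimal* if it attains

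$$F:=\inf_\mu\,[I(\mu)+\beta\rho(\mu)]\le\beta r_0.$$

Write $K(x,y):=e^{-\beta\rho(x,y)}$ and $K_J(x,y):=\prod_{i\in J}K(x_i,y_i)$.

We make two assumptions about the source:

$$C:=I\big((X_i)_{i\le0};(X_i)_{i\ge1}\big)<\infty, \tag{2.1}$$

$$\text{the law of }X_0\text{ given }(X_i)_{i\ne0}\text{ is a.s. equivalent to }m. \tag{2.2}$$

We call $\rho$ *identifiable at $\beta$* if, for measures $\pi,\pi'$ on $T$,

$$\int K(x,y)\,\pi(dy)=\int K(x,y)\,\pi'(dy)<\infty\ \text{ for $m$-a.e. }x\quad\Longrightarrow\quad\pi=\pi'. \tag{2.3}$$

Some condition of this kind is needed even for memoryless sources, since $T$ might contain two copies of one letter.

**Theorem 2.1.** *Assume (2.1) and (2.2). If $\rho$ is identifiable at $\beta$, then there is at most one $\beta$-optimal joining. If in addition $P$ is a K-process, then so is that joining.*

*If $\rho$ is identifiable at every $\beta>0$, $D>D_{\min}$ and $R(D)>0$, then at most one joining attains $R(D)$.*

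Here a K-process is one with no nonconstant finite-valued factor of zero entropy rate. Such a process is mixing of all orders [8]. The competing joinings in Theorem 2.1 are not assumed to be mixing, or even ergodic. Existence is a matter of compactness and holds in the examples below.

The main step does not use identifiability.

**Proposition 2.2.** *Assume (2.1) and (2.2). Let $\mu,\mu'$ be $\beta$-optimal and let $V$ be a finite interval. For a.e. value $z$ of $X_{V^c}$ there are a function $a:S^V\to(0,\infty)$ and measures $\pi,\pi'$ on $T^V$ such that the laws of $(X_V,Y_V)$ given $X_{V^c}=z$ under $\mu$ and $\mu'$ are, respectively,*

$$a(x_V)K_V(x,y)\,m^V(dx_V)\,\pi(dy_V)\qquad\text{and}\qquad a(x_V)K_V(x,y)\,m^V(dx_V)\,\pi'(dy_V).$$

The point is that the same function $a$ serves for both joinings.

### 2.1 Lossy maximum likelihood

Let $S$ and $T$ be finite, and let $\Theta_k$ be the set of all transition matrices of order $k$ on $T$. As in [11, Section 2.3.1], $Q_\theta$ denotes the chain with transition matrix $\theta$ and uniform initial distribution. Choose any

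$$\hat\theta_n\in\arg\max_{\theta\in\Theta_{k_n}}Q_\theta(B(X_1^n,D)).$$

A maximizer can have arbitrary rows at contexts that the fit never uses, so we start the fitted chain from the contexts that it does use. With $k=k_n$, let $\hat\alpha_n$ be the expected empirical distribution of the words $Y_i^{i+k-1}$, $1\le i\le n-k$, under $Q_{\hat\theta_n}(\,\cdot\mid B(X_1^n,D))$. Let $\hat Q_n$ be the chain with transition matrix $\hat\theta_n$ and initial distribution $\hat\alpha_n$. In the lossless case this is the usual empirical Markov chain. We will see that one step of $\hat\theta_n$ moves $\hat\alpha_n$ by at most $1/(n-k)$ in total variation.

**Theorem 2.3.** *Let $S$ and $T$ be finite, let $P$ be ergodic and satisfy (2.1) and (2.2), and let $\rho$ be identifiable at every $\beta>0$. Suppose that $D>D_{\min}$ and $R(D)>0$. Then exactly one joining $\mu^*$ attains $R(D)$. Let $Q^*$ be its $Y$-marginal. If $k_n\to\infty$ and $|T|^{k_n}=o(n)$, then*

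$$\operatorname{Prob}\big\{\hat Q_n\to Q^*\text{ weakly, for every choice of the maximizers}\big\}=1.$$

No penalty is used, and $Q^*$ need not be a Markov chain.

### 2.2 Random fields

For finite alphabets, the definitions above extend to $\mathbb Z^d$, with cubes in place of intervals.

**Theorem 2.4.** *For every $d\ge3$ there are finite alphabets, a distortion measure that is identifiable at every $\beta>0$, and a stationary source on $\mathbb Z^d$ with the following properties.*

*(a) The source is a nearest-neighbor Markov random field with strictly positive conditional probabilities. Its restrictions to disjoint sets that are not joined by an edge are independent.*

*(b) For some $D>D_{\min}$ with $R(D)>0$, two joinings with different $Y$-marginals attain $R(D)$.*

Thus the optimal reproduction can have a phase transition although the source has dependence of range one and every finite-block problem has a unique solution. We do not know what happens for $d=2$.

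### 2.3 Examples

#### 2.3.1 Example: finite alphabets

Conditions (2.1) and (2.2) hold for Markov chains of any order with positive transition probabilities. They also hold for all stationary finite-state hidden Markov sources with positive emission probabilities, where $C$ is at most the logarithm of the number of hidden states.

When $m$ has full support, (2.3) says that the matrix $K$ has linearly independent columns. For Hamming distortion, $K=(1-e^{-\beta})\mathrm{Id}+e^{-\beta}\mathbf 1\mathbf 1^{\mathsf T}$ is always invertible. Optimal joinings exist, because the joinings form a weakly compact set and $I$ is lower semicontinuous (l.sc.) by (3.1) below.

In particular, the binary symmetric Markov source has exactly one optimal reproduction process for every $0<D<1/2$, including the whole range above Gray's critical distortion. This process is mixing, and Theorem 2.3 estimates it.

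#### 2.3.2 Example: autoregressions, squared error

Let $X_{i+1}=cX_i+\xi_{i+1}$ with $|c|<1$. Suppose that the i.i.d. innovations have a positive density, finite variance and finite differential entropy. Then $C=I(X_0;X_1)<\infty$ and (2.2) holds. For $\rho(x,y)=(x-y)^2$ on $\mathbb R\times\mathbb R$, condition (2.3) is the uniqueness theorem for the Laplace transform of $e^{-\beta y^2}\pi(dy)$. The joinings with $\rho(\mu)\le D$ form a weakly compact set. So exactly one joining attains $R(D)$ whenever $D>0$ and $R(D)>0$.

#### 2.3.3 Example: forbidden transitions

Condition (2.2) cannot be dropped. Section 5.4 gives an irreducible aperiodic Markov chain, with an identifiable distortion measure, that has two $\beta$-optimal joinings.

### 2.4 Application: the statistics of good codes

For $(x,y)\in S^n\times T^n$, let $e(x,y)$ be the stationary law obtained by repeating $(x,y)$ periodically and choosing the origin uniformly. In the setting of Theorem 2.3, consider any sequence of prefix codes with reproductions $\phi_n(X_1^n)$ and lengths $\ell_n$ in nats. Suppose that, almost surely, $\phi_n(X_1^n)\in B(X_1^n,D)$ eventually and $\limsup\ell_n/n\le R(D)$. Then

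$$e\big(X_1^n,\phi_n(X_1^n)\big)\to\mu^*\quad\text{weakly, a.s.}$$

This follows from Kraft's inequality and Lemma 4.1 below. All asymptotically optimal codes therefore have the same limiting statistics, whether or not the Shannon lower bound is tight.

## 3 Proof of Theorem 2.1

Throughout this section we fix $\beta$ and assume (2.1) and (2.2).

### 3.1 Proof: Bounded excess cost

For any joining, the chain rule gives

$$I(X_1^{n+k};Y_1^{n+k})\ge I(X_1^n;Y_1^n)+I(X_{n+1}^{n+k};Y_{n+1}^{n+k})-I(X_1^n;X_{n+1}^{n+k}).$$

Hence $I(X_1^n;Y_1^n)-C$ is superadditive, and

$$I(\mu)=\sup_n\frac{I_\mu(X_1^n;Y_1^n)-C}{n}. \tag{3.1}$$

This is a form of the bound of Wyner and Ziv [18].

In the other direction, take any channel from $S^n$ to $T^n$. Apply it independently to consecutive source blocks, with a uniformly random offset independent of $X$. This *block construction* gives a joining with the same distortion per letter and with $I(\mu)$ at most the channel's information per letter. Together with (3.1), it identifies $R$ with the limit of the block rate-distortion functions. In particular, $R$ is convex.

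Let $Q$ be any probability measure on $T^J$, where $J$ is a finite interval, and put $Z(x)=\int K_J(x,y)Q(dy)$. For the channel $K_J(x,y)Q(dy)/Z(x)$, information plus $\beta$ times total distortion is at most $-E\log Z(X)$. The block construction therefore gives

$$-E\log\int K_J(X,y)\,Q(dy)\ge|J|F. \tag{3.2}$$

Now let $\mu$ be $\beta$-optimal, with $Y$-marginal $Q$. For finite $J\subset\mathbb Z$ define

$$Z_J(x):=\int K_J(x,y)\,Q(dy),\qquad \nu_J:=\frac{K_J}{Z_J}\,(P_J\times Q_J),\qquad G_J:=\log\frac{d\mu_J}{d\nu_J}.$$

The probability measure $\nu_J$ is equivalent to $P_J\times Q_J$. The density exists because $I(X_J;Y_J)<\infty$ by (3.1). Primes denote the same objects for a second $\beta$-optimal joining $\mu'$.

**Lemma 3.1.** *For every finite interval $J$,*

$$E_\mu|G_J|\le C+1,\qquad E|\log Z_J-\log Z_J'|\le2C+2\log2.$$

*If $0\in J$, then also $Z_{J\setminus\{0\}}\ge Z_J$ and $E\log(Z_{J\setminus\{0\}}/Z_J)\le C+\beta r_0$.*

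*Proof.* By the definition of $G_J$ and (3.1),

$$E_\mu G_J-E\log Z_J=I(X_J;Y_J)+\beta|J|\rho(\mu)\le|J|F+C. \tag{3.3}$$

Here $E_\mu G_J\ge0$, since it is a relative entropy, and $-E\log Z_J\ge|J|F$ by (3.2). So $E_\mu G_J\le C$ and $-E\log Z_J\le|J|F+C$. The negative part of $G_J$ has mean at most $1/e$, which proves the first bound.

Applying (3.2) to $(Q+Q')/2$ gives $E\log\max(Z_J,Z_J')\le\log2-|J|F$. The second bound follows from the identity $|u-u'|=2\max(u,u')-u-u'$.

Finally, $K\le1$ gives $Z_{J\setminus\{0\}}\ge Z_J$. Apply (3.2) to the law obtained from $Q$ by setting $Y_0=y^\circ$. This gives $E\log Z_{J\setminus\{0\}}\le\beta r_0-|J|F$, and hence the last bound. ∎

### 3.2 Proof: Nonsingularity

For finite $V$, let $P^V$ and $\mu^V$ be the laws obtained from $P$ and $\mu$ by replacing $X_V$ with an independent sample from the product measure $m^V$. Write $P^v$ and $\mu^v$ when $V=\{v\}$. Assumption (2.2) says that $P$ and $P^0$ are equivalent, which we write $P\sim P^0$. Replacing a coordinate preserves equivalence, so $P\sim P^V$ for every finite $V$.

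**Lemma 3.2.** *If $\mu$ is $\beta$-optimal, then $\mu\sim\mu^V$ for every finite $V$.*

*Proof.* As for $P$, it suffices to treat $V=\{0\}$. Tightness below refers to families indexed by all finite intervals $J\ni0$.

Let $p_J=dP_J/dP^0_J$. We have $P(p_J<t)\le t$ and $P^0(p_J>1/t)\le t$. Since $P\sim P^0$, the family $\log p_J$ is tight under both laws.

Define the probability measure

$$\kappa_J:=\frac{K_{J\setminus\{0\}}}{Z_{J\setminus\{0\}}}\,(P^0_J\times Q_J).$$

Under $\kappa_J$, the coordinate $x_0$ has law $m$ and is independent of all the others. The relevant densities are

$$r_J:=\frac{d\nu_J}{d\kappa_J}=p_J\,K(x_0,y_0)\frac{Z_{J\setminus\{0\}}}{Z_J},\qquad s_J:=\frac{d\mu_J}{d\kappa_J}=e^{G_J}r_J,\qquad w_J:=\frac{d\mu^0_J}{d\kappa_J}=\int s_J\,m(dx_0).$$

By Lemma 3.1, $s_J$ is tight under $\mu$. The function $w_J$ does not involve $x_0$, so it has the same law under $\mu$ and $\mu^0$. Moreover $\mu^0(w_J<t)\le t$, and

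$$\mu(w_J>M^2)\le\mu(s_J>M)+M\kappa_J(w_J>M^2)\le\mu(s_J>M)+1/M.$$

Thus $\log w_J$ is tight under both $\mu$ and $\mu^0$. It follows that $s_J/w_J$ is tight under $\mu$. Since $r_J\ge p_JK(x_0,y_0)$, it also follows that $w_J/r_J$ is tight under $\mu^0$.

For an event $A$ that depends on the coordinates in $J$,

$$\mu(A)\le\mu(s_J/w_J>M)+M\mu^0(A),\qquad \mu^0(A)\le\mu^0(w_J/r_J>M)+M\nu_J(A). \tag{3.4}$$

Every event can be approximated in $\mu+\mu^0$ by such events. So the first inequality gives $\mu\ll\mu^0$.

For the converse, suppose that $\mu(N)=0$ and $\mu^0(N)=b>0$. By the second inequality in (3.4) and stationarity, there is $c>0$ such that

$$\mu^v(A)\ge b/2\quad\Longrightarrow\quad\nu_J(A)\ge c \tag{3.5}$$

for all intervals $J$, all $v\in J$ and all $A$ that depend on $J$.

Fix an integer $M>1/c$. Choose an event $N'$, depending on an interval $[-t,t]$, with $(\mu+\mu^0)(N\triangle N')<b/(2M)$. For $1\le j\le M$, let $N_j$ be its translate centered at $v_j=j(2t+1)$, and put

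$$A_j:=N_j\setminus\bigcup_{i\ne j}N_i.$$

Replacing $X_{v_j}$ does not affect $N_i$ for $i\ne j$. Hence $\mu^{v_j}(A_j)\ge b-M\cdot b/(2M)=b/2$. For large $J$, (3.5) now gives each of the $M$ disjoint events $A_j$ a $\nu_J$-probability of at least $c$. This is impossible. ∎

### 3.3 Proof: Resampling

We write $J\uparrow\mathbb Z$ when the two endpoints of the interval $J$ tend to $-\infty$ and $+\infty$, in any manner.

**Lemma 3.3.** *Let $\omega=(\omega_i)_{i\in\mathbb Z}$ be stationary, with values in a standard space. Let $\mathcal G\subset\sigma(\omega)$ be a σ-algebra that contains $\sigma(\omega_i:i\notin V)$ for some finite $V$, and let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $\mathcal G$. Let $\Delta_J$ be real functions, indexed by finite intervals, such that $\Delta_{J+v}=\Delta_J\circ\tau^v$ and the family $\Delta_J(\omega)$ is tight. If*

$$\delta_J:=\Delta_J(\tilde\omega)-\Delta_J(\omega)\to\delta\quad\text{in probability as }J\uparrow\mathbb Z,$$

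*then $\delta=0$ a.s.*

*Proof.* Let $\psi=\arctan$ and $g(\omega):=E[\psi(\delta)\mid\omega]$. Interchanging $\omega$ and $\tilde\omega$ reverses the sign of $\delta$, so $E[g\mid\mathcal G]=0$. Every shift-invariant event belongs to $\mathcal G$ up to a null set, since it can be approximated by cylinder events far from $V$. The ergodic theorem therefore gives

$$\bar g_n:=\frac1{2n+1}\sum_{|v|\le n}g\circ\tau^v\to0\quad\text{in }L^1. \tag{3.6}$$

Write $\Delta_J$ for $\Delta_J(\omega)$. As in Stein's method [16], exchangeability of $(\omega,\tilde\omega)$ gives

$$E\big[\psi(\delta_J)\{\psi(\Delta_J+\delta_J)-\psi(\Delta_J)\}\big]=-2E[\psi(\delta_J)\psi(\Delta_J)]=-2E[g\,\psi(\Delta_J)]+o(1).$$

The integrand on the left is nonnegative. Suppose that $\delta\ne0$ with positive probability. By tightness, there are $\eta,M>0$ such that $\{|\delta_J|>\eta,\ |\Delta_J|\le M\}$ has probability at least $\eta$ for all large $J$. On this event the integrand is bounded away from zero. So there are $c>0$ and $n_0$ with

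$$-E[g\,\psi(\Delta_J)]\ge c\quad\text{whenever }J\supset[-n_0,n_0].$$

Take $n\ge n_0$ and $J=[-2n,2n]-v$ with $|v|\le n$. Shifting by $v$ and averaging over $v$ gives

$$c\le-E\big[\bar g_n\,\psi(\Delta_{[-2n,2n]})\big]\le2E|\bar g_n|,$$

which contradicts (3.6). ∎

### 3.4 Proof of Proposition 2.2

By Lemma 3.2, the densities

$$p=dP/dP^V,\qquad f=d\mu/d\mu^V,\qquad f'=d\mu'/d\mu'^V$$

exist and may be taken positive and finite. Consider two laws for $\omega=(X,Y,Y')$:

$$\lambda:=P(dx)\,\mu(dy\mid x)\,\mu'(dy'\mid x),\qquad \lambda_0:=P^V(dx)\,\mu(dy\mid x_{V^c})\,\mu'(dy'\mid x_{V^c}).$$

The first is stationary. Since $\mu(dy\mid x)=(f/p)\,\mu(dy\mid x_{V^c})$, and similarly for $\mu'$, we have $d\lambda/d\lambda_0=ff'/p$. Thus $\lambda\sim\lambda_0$.

We apply Lemma 3.3 under $\lambda$, with $\mathcal G=\sigma(X_{V^c},Y,Y')$ and

$$\Delta_J:=\big[G_J(X,Y)-\log Z_J(X)\big]-\big[G_J'(X,Y')-\log Z_J'(X)\big].$$

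This family is bounded in $L^1(\lambda)$ by Lemma 3.1.

For $J\supset V$, let $p_J=dP_J/dP_J^V$ and $f_J=d\mu_J/d\mu_J^V$. With respect to $P_J^V\times Q_J$, the measure $\mu_J$ has density $e^{G_J}K_Jp_J/Z_J$, while $\mu_J^V$ has a density $u_J$ that does not involve $x_V$. Therefore, $\mu$-a.s.,

$$G_J-\log Z_J=\log\frac{f_J}{K_V}-\log p_J+\log\frac{u_J}{K_{J\setminus V}}.$$

The last term does not involve $x_V$, and the middle term is the same for $\mu$ and $\mu'$. So $\Delta_J$ differs by a $\mathcal G$-measurable function from

$$H_J:=\log\frac{f_J}{K_V}(X,Y)-\log\frac{f'_J}{K_V}(X,Y').$$

Martingale convergence gives $f_J\to f$ in $L^1(\mu^V)$ as $J\uparrow\mathbb Z$, and hence in $\mu$-probability. The same holds for $f'_J$. Thus $H_J\to H$ in $\lambda$-probability, where $H$ is defined by the same formula with $f$ and $f'$.

Both $\omega$ and $\tilde\omega$ have law $\lambda$, so $\delta_J\to H(\tilde\omega)-H(\omega)$ in probability. By Lemma 3.3, $H(\tilde\omega)=H(\omega)$ a.s. These two variables are conditionally i.i.d. given $\mathcal G$. Hence $H$ agrees with a $\mathcal G$-measurable function $\lambda$-a.s., and so also $\lambda_0$-a.s.

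Fix a typical $z=x_{V^c}$. Given $z$, the variables $x_V,y,y'$ are independent under $\lambda_0$, and almost everywhere

$$\frac f{K_V}(x_V,y)=e^{H(y,y')}\,\frac{f'}{K_V}(x_V,y').$$

By Fubini's theorem we may fix a typical $y'$, which gives a factorization $f/K_V=a(x_V)b(y)$. Fixing a typical $y$ then gives $f'/K_V=a(x_V)b'(y')$, with the same $a$.

Under $\mu$, the law of $(X_V,Y)$ given $z$ is $f\,m^V(dx_V)\,\mu(dy\mid z)$. Take $\pi$ to be the image of $b(y)\mu(dy\mid z)$ under $y\mapsto y_V$, and define $\pi'$ in the same way. ∎

### 3.5 Proof: Uniqueness and the K-property

Let $\mu,\mu'$ be $\beta$-optimal. The two laws in Proposition 2.2 have the same $X_V$-marginal, namely $P(\cdot\mid z)$. Dividing its density by $a$ gives

$$\int K_V(x,y)\,\pi(dy_V)=\int K_V(x,y)\,\pi'(dy_V)<\infty\quad\text{for $m^V$-a.e. }x_V.$$

Identifiability extends from letters to blocks (Appendix A.1), so $\pi=\pi'$. Thus $\mu_V=\mu'_V$ for every $V$, and $\mu=\mu'$.

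Next let $P$ be a K-process, and let $U$ be a factor of $\mu$ with zero entropy rate and values in a finite set $\mathbb U$. K-processes are disjoint from processes of zero entropy [8, Chapter 18], so $U$ is independent of $X$. Let $U'$ be a copy of $U$ that is independent of $(X,Y)$.

Enlarge the reproduction alphabet to $T\times\mathbb U$, with a distortion that ignores the second coordinate. This does not change $F$. Since $U$ has zero entropy rate, both $(X,(Y,U))$ and $(X,(Y,U'))$ are $\beta$-optimal, and Proposition 2.2 applies to them. Because $(X,U)$ and $(X,U')$ have the same law, the argument of the first paragraph gives $\pi(\cdot,u)=\pi'(\cdot,u)$ for each $u\in\mathbb U^V$. Hence $(X,Y,U)$ and $(X,Y,U')$ have the same law. So $U$ is both a function of $(X,Y)$ and independent of it, and it must be constant.

Finally, let $D>D_{\min}$ and $R(D)>0$. The function $R$ is convex, nonincreasing and finite near $D$, and $R(r_0)=0$. It therefore has a supporting line at $D$ of slope $-\beta<0$. Every joining that attains $R(D)$ is $\beta$-optimal for this $\beta$. This completes the proof of Theorem 2.1. ∎

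## 4 Proof of Theorem 2.3

The joining $\mu^*$ exists by compactness and lower semicontinuity, and it is unique by Theorem 2.1. Write $R=R(D)$ and $B_n=B(X_1^n,D)$.

### 4.1 Proof: Atypical reproductions

**Lemma 4.1.** *Let $M_n$ be nonrandom measures on $T^n$ of mass at most one, and let $\mathcal U$ be a weakly open neighborhood of $\mu^*$. There is $\eta>0$ such that, almost surely, for all large $n$,*

$$M_n\{y\in B_n:\ e(X_1^n,y)\notin\mathcal U\}\le e^{-n(R+\eta)}.$$

*Proof.* Let $\bar H$ be the entropy rate of $P$, and let $\bar H_\mu:=\inf_\ell H_\mu(X_1^\ell\mid Y_1^\ell)/\ell$. For a joining, $I(\mu)=\bar H-\bar H_\mu$.

Let $\mathcal K$ be the compact set of all stationary laws on $(S\times T)^{\mathbb Z}$ that lie outside $\mathcal U$ and have distortion at most $D$. Let $\mathcal K_P$ be the set of joinings in $\mathcal K$. By uniqueness and lower semicontinuity, there is $\eta>0$ such that

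$$\bar H_\mu<\gamma:=\bar H-R-3\eta\quad\text{for all }\mu\in\mathcal K_P.$$

For each such $\mu$, choose $\ell$ and a strictly positive channel $\Phi$ from $T^\ell$ to $S^\ell$ with

$$-E_\mu\log\Phi(X_1^\ell\mid Y_1^\ell)<\ell\gamma.$$

This inequality defines an open set of stationary laws. Suppose that $e(x,y)$ belongs to it. Then, for one of the $\ell$ offsets, the product of $\Phi$ over the complete disjoint $\ell$-blocks of $(x,y)$ exceeds $e^{-n\gamma}$. For a given $y$, at most $\ell|S|^{2\ell}e^{n\gamma}$ strings $x$ have this property.

Cover $\mathcal K_P$ by finitely many of these open sets, and call their union $\mathcal O$. For a constant $c$ we obtain

$$E\Big[\mathbf 1\{P(X_1^n)\le e^{-n(\bar H-\eta)}\}\;M_n\{y:e(X_1^n,y)\in\mathcal O\}\Big]\le c\,e^{n\gamma-n(\bar H-\eta)}=c\,e^{-n(R+2\eta)}.$$

Markov's inequality, the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem give $M_n\{y:e(X_1^n,y)\in\mathcal O\}\le e^{-n(R+\eta)}$ eventually, a.s.

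The $X$-marginals of the laws in $\mathcal K\setminus\mathcal O$ form a compact set that does not contain $P$. By the ergodic theorem, eventually no $e(X_1^n,y)$ lies in $\mathcal K\setminus\mathcal O$. ∎

### 4.2 Proof: The maximal likelihood

We claim that, almost surely,

$$\limsup_{n\to\infty}-\frac1n\log Q_{\hat\theta_n}(B_n)\le R. \tag{4.1}$$

Fix $\epsilon>0$. By continuity of $R(\cdot)$ at $D$ and the source coding theorem for ergodic sources [3], there is a codebook $\mathcal C\subset T^\ell$ with $\log|\mathcal C|\le\ell(R+\epsilon)$ and mean distortion strictly below $D$. Apply the ergodic theorem to the overlapping $\ell$-blocks of $X$ and choose the best offset. Eventually $B_n$ contains a subword $y_1^n$ of an infinite concatenation $y$ of codewords.

Such concatenations have at most $\ell|\mathcal C|^{j/\ell+2}$ subwords of length $j$. Fix $j$ so that this number is at most $e^{j(R+2\epsilon)}$, and let $u$ be the uniform law on these subwords. For $0\le i<j$, let $u_i$ be the conditional law under $u$ of letter $i+1$ given the first $i$ letters, defined arbitrarily on null contexts. Put

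$$\theta(y_t\mid y_{t-j+1}^{t-1}):=\frac1j\sum_{i=0}^{j-1}u_i(y_t\mid y_{t-i}^{t-1}).$$

This transition matrix belongs to $\Theta_{k_n}$ for large $n$. Concavity of the logarithm gives

$$\log Q_\theta(y_1^n)\ge-k_n\log|T|+\frac1j\sum_{t=1}^n\log u(y_t^{t+j-1})\ge-k_n\log|T|-n(R+2\epsilon),$$

and (4.1) follows.

### 4.3 Proof: Convergence

Write $k=k_n$ and $N=|T|^{k+1}=o(n)$. The probability $Q_\theta(y)$ depends on $y$ only through its counts of $(k+1)$-words. Each count class contributes at most one to the following sum, so

$$\sum_{y\in T^n}\max_{\theta\in\Theta_k}Q_\theta(y)\le\binom{n+N}{N}=e^{o(n)}.$$

Apply Lemma 4.1 to the probability measure proportional to $\max_\theta Q_\theta(y)$, and divide by $Q_{\hat\theta_n}(B_n)$ using (4.1). Almost surely, for all choices of maximizers and all $\mathcal U$ in a countable neighborhood base at $\mu^*$,

$$Q_{\hat\theta_n}\big(e(X_1^n,Y_1^n)\notin\mathcal U\ \big|\ B_n\big)\to0. \tag{4.2}$$

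Let $\hat\pi_n$ be the expected empirical distribution of the $n-k$ words of length $k+1$ under $Q_{\hat\theta_n}(\cdot\mid B_n)$. By (4.2) and $k=o(n)$, the law of the first $j$ letters under $\hat\pi_n$ converges to $Q^*_{[1,j]}$ for each fixed $j$.

It remains to identify $\hat\pi_n$, which we do by the fixed-point argument of Baum and Eagon [2]. For any $\theta\in\Theta_k$, Jensen's inequality gives

$$0\ge\log\frac{Q_\theta(B_n)}{Q_{\hat\theta_n}(B_n)}\ge(n-k)\sum_{a\in T^k,\ b\in T}\hat\pi_n(ab)\log\frac{\theta(b\mid a)}{\hat\theta_n(b\mid a)}.$$

Choose $\theta(b\mid a)=\hat\pi_n(ab)/\hat\alpha_n(a)$ wherever $\hat\alpha_n(a)>0$. The sum becomes a conditional relative entropy, so it must vanish. Hence

$$\hat\pi_n(ab)=\hat\alpha_n(a)\,\hat\theta_n(b\mid a).$$

Thus $\hat\pi_n$ is the law of the first $k+1$ letters under $\hat Q_n$, which proves the theorem. The laws of the first $k$ and the last $k$ letters under $\hat\pi_n$ differ by at most $1/(n-k)$ in total variation. This gives the approximate invariance stated in Section 2.1. ∎

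## 5 Proof of Theorem 2.4

### 5.1 Construction

Each edge will carry two independent signals, and each site chooses which of the two to describe. Neighbors that make the same choice can share a description. The choices then behave like ferromagnetic spins in a weak random field.

Let $q=256$, and let $h,\epsilon\in(0,1/4)$ be small. Take the following independent variables:

- for each site $v$, a uniform sign $\eta_v$;
- for each positively oriented edge $e=(u,v)$ and each $s\in\{+,-\}$, a uniform $W^s_{u,e}\in\mathbb Z_q$;
- for the same $e$ and $s$, a variable $\xi_e^s\in\mathbb Z_q$ that is $0$ with probability $1-\epsilon$ and is otherwise uniform on the nonzero residues.

Put $W^s_{v,e}=W^s_{u,e}+\xi^s_e$. Index the edges at each site by their direction, and set

$$X_v=\big(\eta_v,\ (W^s_{v,e})_{s=\pm,\ e\ni v}\big).$$

Property (a) is immediate.

A reproduction letter is $y=(\sigma,(w_e))\in\{\pm1\}\times\mathbb Z_q^{2d}$, and

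$$\rho(x,y):=h(1-\eta\sigma)+(\log q)\,\#\{e:w_e\ne W_e^\sigma\}.$$

Clearly $D_{\min}=0$. A linear combination of the columns of $K$ has the form $e^{\beta h\eta}f_+(W^+)+e^{-\beta h\eta}f_-(W^-)$. If it vanishes for both values of $\eta$, then $f_+=f_-=0$. Hamming kernels are invertible, so all the coefficients vanish. Thus $\rho$ is identifiable at every $\beta$. From now on $\beta=1$.

Let $\Lambda$ be a cube, and let $\mathcal Y$ be the set of $y\in T^\Lambda$ with $\sigma=+$ on the inner boundary of $\Lambda$. Choose a probability measure $Q$ on $\mathcal Y$ that minimizes $-E\log Z$, where $Z(x)=\sum_yQ(y)K_\Lambda(x,y)$. Differentiating toward a point mass gives the Kuhn–Tucker conditions

$$E\big[K_\Lambda(X,y)/Z(X)\big]\le1\quad\text{for }y\in\mathcal Y,\quad\text{with equality if }Q(y)>0. \tag{5.1}$$

So $\nu(x,y):=P(x)Q(y)K_\Lambda(x,y)/Z(x)$ has marginals $P_\Lambda$ and $Q$.

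The minimizing function $Z$ is unique by strict convexity. For fixed $e$ and $s$, add one residue to the coordinates $W^s_{v,e}$, and also to those $w_{v,e}$ for which $\sigma_v=s$. This preserves $P_\Lambda$, $K_\Lambda$ and $\mathcal Y$, and therefore $Z$. Hence $Z$ depends only on

$$\zeta:=\big((\eta_v)_{v\in\Lambda},\ (\xi_e^+,\xi_e^-)_{e\subset\Lambda}\big).$$

Averaging over the uniform variables gives $Z(\zeta)=\sum_yQ(y)\bar K(\zeta,y)$, where

$$\bar K(\zeta,y):=E[K_\Lambda(X,y)\mid\zeta]=\text{const}\cdot\prod_{v\in\Lambda}e^{h\eta_v\sigma_v}\prod_{e\subset\Lambda}k_e.$$

For $e=(u,v)$, the edge factor is

$$k_e=\begin{cases}k_0:=(2q-1)^2/q^4&\text{if }\sigma_u\ne\sigma_v,\\ k_1:=(q^2+q-1)/q^3&\text{if }\sigma_u=\sigma_v=s\text{ and }\xi^s_e=w_{v,e}-w_{u,e},\\ k_2:=(3q-2)/q^3&\text{otherwise.}\end{cases}$$

We will use

$$k_1/k_0\ge q/4,\qquad k_2/k_0\ge1/2,\qquad1\le k_1/k_2\le q. \tag{5.2}$$

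### 5.2 Proof: The Peierls estimate

Let $\partial A$ denote the edge boundary of $A\subset\mathbb Z^d$. Let $\mathfrak A_v$ be the collection of finite sets $A\ni v$ such that $A$ and its complement are connected. We need the following estimate of Fisher, Fröhlich and Spencer [7]. For this form of it, see [5, equation (17) and the discussion after it].

**Lemma 5.1.** *For $d\ge3$ and $\alpha>0$ there is $b>0$ with the following property. Let $\Gamma_A$ be random variables indexed by the finite subsets of $\mathbb Z^d$, with $\Gamma_\emptyset=0$ and*

$$\operatorname{Prob}\{|\Gamma_A-\Gamma_{A'}|\ge t\}\le2\exp\Big(-\frac{t^2}{b\,|A\triangle A'|}\Big)\qquad(A\ne A',\ t>0). \tag{5.3}$$

*Then, for each $v$, $\operatorname{Prob}\{|\Gamma_A|\le|\partial A|\text{ for all }A\in\mathfrak A_v\}\ge1-\alpha$.*

Following [5], we flip the spins and the disorder together. Here the weights $Q(y)$ are unknown, and (5.1) takes the place of a comparison between Gibbs weights.

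Let $\zeta^A$ be obtained from $\zeta$ by reversing $\eta_v$ for $v\in A$ and interchanging $\xi_e^+$ with $\xi_e^-$ for $e\subset A$. This map preserves the law of $\zeta$. Put

$$\Gamma_A:=\log Z(\zeta^A)-\log Z(\zeta),\qquad \Gamma'_A:=4\sum_{e\in\partial A}\big(\mathbf 1\{\xi_e^+\ne0\}-\epsilon\big).$$

Appendix A.2 shows that both families satisfy (5.3), uniformly in $\Lambda$, with $b\to0$ as $h,\epsilon\to0$. Fix $h$ and $\epsilon$ so that Lemma 5.1 applies with $\alpha=1/16$.

For each $v$ there is then an event $\mathcal E_v$, depending only on $\zeta$ and of probability at least $7/8$, on which every $A\in\mathfrak A_v$ in the interior of $\Lambda$ has two properties:

- $\Gamma_A\le|\partial A|$;
- at most half of the edges in $\partial A$ have $\xi^+_e\ne0$.

Suppose that $Q(y)>0$ and $\sigma_v=-$. Let $A$ be the minus cluster of $v$ with its holes filled in. Then $A\in\mathfrak A_v$ lies in the interior of $\Lambda$, and every edge of $\partial A$ joins a minus site in $A$ to a plus site outside.

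Define $y'\in\mathcal Y$ by reversing $\sigma$ on $A$ and, for each $e\in\partial A$, replacing $w_{\cdot,e}$ at the inner endpoint by its value at the outer endpoint. In passing from $\bar K(\zeta,y)$ to $\bar K(\zeta^A,y')$, only the factors on $\partial A$ change. Each changes from $k_0$ to $k_1$ if $\xi_e^+=0$, and from $k_0$ to $k_2$ otherwise. On $\mathcal E_v$, (5.2) gives

$$\frac{\bar K(\zeta^A,y')}{Z(\zeta^A)}\ge\Big(\frac q8\Big)^{|\partial A|/2}e^{-|\partial A|}\,\frac{\bar K(\zeta,y)}{Z(\zeta)}\ge2^{|\partial A|}\,\frac{\bar K(\zeta,y)}{Z(\zeta)}.$$

The left side has mean at most one, by (5.1) applied to $y'$. Since $|\partial A|\ge6$,

$$\nu(\mathcal E_v\mid Y=y)=E\big[\mathbf 1_{\mathcal E_v}\bar K(\zeta,y)/Z(\zeta)\big]\le1/64.$$

Averaging over $y$, we obtain for every $v\in\Lambda$

$$\nu(\sigma_v=-)\le\tfrac18+\tfrac1{64}<\tfrac14. \tag{5.4}$$

### 5.3 Proof: Two optimal joinings

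On $\mathbb Z^d$, $I(\mu)$ equals the entropy rate of $P$ minus $\inf_\Lambda H_\mu(X_\Lambda\mid Y_\Lambda)/|\Lambda|$. So $I$ is l.sc., and $F$ is attained.

Take the $Y_\Lambda$-marginal of a minimizer and set its boundary spins to $+$. This changes $\log K_\Lambda$ by $O(|\partial\Lambda|)$. The identity in (3.3) and the choice of $Q$ therefore give

$$-E\log Z\le|\Lambda|\,(F+o(1)).$$

Apply the block construction to the channel $\nu(y\mid x)$. By (5.4), it yields joinings with $I+\rho\le F+o(1)$ and $\operatorname{Prob}\{\sigma_0=-\}\le1/4$. A weak limit point $\mu^+$ is $1$-optimal and satisfies $\mu^+(\sigma_0=-)\le1/4$.

Now reverse every $\eta$ and $\sigma$, and interchange $W^+$ with $W^-$. This gives a $1$-optimal joining $\mu^-$ with the same distortion $D:=\rho(\mu^+)$ and with $\mu^-(\sigma_0=-)\ge3/4$. Both joinings attain $R(D)=F-D$.

If $D=0$, then $\sigma_0=\eta_0$ a.s., which contradicts $\mu^+(\sigma_0=-)\le1/4$. So $D>D_{\min}$.

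Finally, suppose that $R(D)=0$. The $X_v$ on the even sublattice are independent, so $I(\mu^+)\ge\frac12I(X_0;Y_0)$. Hence $X_0$ and $Y_0$ are independent, and $F=D=h+2d(1-1/q)\log q$. But (3.2) for a single site, with $\sigma=+$ and $w$ uniform, gives $F\le h+2d\log\big(q^2/(2q-1)\big)$, which is strictly smaller. So $R(D)>0$. ∎

### 5.4 The chain in Example 2.3.3

Use the same construction with $d=1$ and $\epsilon=0$. Replace $\eta_v$ by $b_{v+1}-b_v$, where the $b_v$ are independent fair bits, and record $(b_v,b_{v+1})$ in $X_v$. The source is now an irreducible aperiodic Markov chain with uniform marginal, and $\rho$ is still identifiable.

If $\sigma_1^n$ has $j$ sign changes, summation by parts gives $|\sum_v\eta_v\sigma_v|\le2+2j$. Since $e^{2h}k_0\le k_1$, there is a constant $c$ with $EK_{[1,n]}(X,y)\le c\,(e^{-h}k_1)^n$ for all $y$. Jensen's inequality and the identity in (3.3) give $F\ge h-\log k_1$.

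Conversely, let $Q$ set $\sigma\equiv+$ and give both ends of each edge the same uniform $w$, independently over edges. Then $-\log Z=n(h-\log k_1)+O(1)$. A limit point of the block construction is a $1$-optimal joining with $\sigma\equiv+$. By symmetry there is another with $\sigma\equiv-$.

## A Appendix

### A.1 Identifiability on blocks

Assume (2.3). Let $\pi,\pi'$ be measures on $T^k$ whose $K_{[1,k]}$-transforms are finite and equal $m^k$-a.e. We show by induction on $k$ that $\pi=\pi'$.

For a.e. $x_1$, the measures $\int K(x_1,y_1)\pi(dy_1,\cdot)$ and $\int K(x_1,y_1)\pi'(dy_1,\cdot)$ on $T^{k-1}$ have equal finite transforms a.e. By the induction hypothesis they coincide.

Fix $x_2^k$ at which the original transforms are finite for a.e. $x_1$. For measurable $A\subset T^{k-1}$, consider the measure

$$\int_A K_{[2,k]}(x,y)\,\pi(dy_1,dy_2^k)$$

on $T$, together with its counterpart for $\pi'$. Their transforms are finite and equal at a.e. $x_1$, so they coincide by (2.3). For a suitable $x_1$, the finite measures $K_{[1,k]}(x,\cdot)\pi$ and $K_{[1,k]}(x,\cdot)\pi'$ therefore agree on rectangles. Since $K>0$, we get $\pi=\pi'$. ∎

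### A.2 Sub-Gaussian increments

Let $U$ be centered, with $|U|\le c$ and $EU^2\le2\epsilon c^2$. For every $M>0$,

$$Ee^{tU}\le\exp\big(t^2c^2\max\{\epsilon e^M,1/M\}\big). \tag{A.1}$$

For $|t|c\le M$ this follows from Taylor's formula. Otherwise it follows from $tU\le|t|c\le t^2c^2/M$. With $M=\frac12\log(1/\epsilon)$, the maximum tends to zero with $\epsilon$.

The difference $\Gamma'_A-\Gamma'_{A'}$ is a sum of at most $2d|A\triangle A'|$ independent variables of this kind, with $c=4$.

The maps $\zeta\mapsto\zeta^A$ are commuting involutions that act coordinatewise and preserve the law of $\zeta$. So $\Gamma_A-\Gamma_{A'}$ has the law of $\log Z(\vartheta\zeta)-\log Z(\zeta)$, where $\vartheta$ is the composition of the two maps. It acts on at most $|A\triangle A'|$ signs $\eta_v$ and at most $2d|A\triangle A'|$ pairs $(\xi_e^+,\xi_e^-)$. Given the other coordinates, the difference has mean zero.

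By (5.2), changing one sign changes this difference by at most $4h$, and changing one pair changes it by at most $2\log q$. Reveal the affected coordinates one at a time. The martingale increment for a sign has conditional moment generating function at most $e^{8h^2t^2}$. Each pair equals $(0,0)$ with probability at least $1-2\epsilon$, so its increment satisfies (A.1) conditionally, with $c=2\log q$.

For both families, the moment generating function of the difference is thus at most $\exp(t^2b|A\triangle A'|/4)$, where $b$ does not depend on $\Lambda$ and $b\to0$ as $h,\epsilon\to0$. Chernoff's bound gives (5.3). ∎
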